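# ON DUALITY AND POLYNOMIAL TIME FOR LINEAR PROGRAMS OVER FINITE ORDERED SEMIRINGS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note concerns the dual linear programs which Hoffman [9] defined over a partially ordered semiring $S$, with variables in a subset $P$. The inequality max $\le$ min always holds there. Hoffman asked for which $S$ one always has max = min (Problem A) and, for the other $S$, for which matrices one has it (Problem B). We assume finiteness, add nothing else to his postulates, and prove the following.

(i) If $P$ has $r$ elements, duality holds for $S$ as soon as it holds for programs with at most $r^{r^2}+r$ rows and columns. So Problem A is decidable for finite $S$. The smallest counterexample can have $r^{\Omega(r)}$ rows.

(ii) For every fixed finite $S$, the common value of any program with max = min can be computed in polynomial time. This is so although the maximum of an arbitrary program over $S$ may be NP-hard to compute. If duality holds for $S$, optimal solutions can also be found in polynomial time from given feasible ones.

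(iii) For a certain finite $S$, recognizing the matrices of Problem B is $\Pi_2^p$-complete.

Over the integers, the analogue of the first assertion of (ii) is proved by passing to the rationals. A finite semiring comes with no such field, and we construct a relaxation to take its place. Like the theta function of a graph [8], it is computable and lies between the two sides of a min-max relation.

The earlier work on Hoffman's questions known to us treats particular classes of structures. See Zimmermann [18] and Frieze [7] for algebraic linear programming, Bartl [1] for ordered division rings, Chih [3] for the failure of duality in other totally ordered rings, and Dvorak and Kolmogorov [6] for infinite coefficients. The closest algorithmic results concern equations over a finite monoid. These are solvable in polynomial time if the monoid is a commutative union of groups, and are NP-hard otherwise [12]; see [13], [14] for promise versions. In (ii) the additive semigroup need not be a union of groups, and that is the main difficulty.

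The proof of (i), in Section 3, adapts the pigeonhole argument of Shelah's cube lemma [16] (see also [5]). The algorithm of Section 4 uses devices familiar in constraint satisfaction: local consistency, affine relaxation, and the trial fixing of variables [2], [4]. Section 5 proves (iii) and shows why the hypotheses of (ii) are needed. We do not solve Problem A for infinite $P$.

## 2. Formulation of the Problems

A *system* is a set $S$ with a commutative associative addition, an associative multiplication distributing over it on both sides, a partial order, and a nonempty subset $P$, such that

$$a\le b \quad\text{implies}\quad a+s\le b+s,\quad ua\le ub,\quad au\le bu \qquad (s\in S,\ u\in P). \tag{2.1}$$

No zero or unit is assumed. By (2.1), inequalities may be added.

A *program* $L=(A,b,c)$ consists of an $m\times n$ matrix, a column $b$ and a row $c$ over $S$, with $m,n\ge1$. It poses two problems.

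**Problem 1:** Maximize $cx$ subject to $x\in P^n$ and $Ax\le b$.

**Problem 2:** Minimize $yb$ subject to $y\in P^m$ and $yA\ge c$.

Vectors satisfying these constraints are *feasible*, and $L$ is feasible if it has both a feasible $x$ and a feasible $y$. For such vectors,

$$cx\le yAx\le yb. \tag{2.2}$$

If $cx=yb$, we call $(x,y)$ an *optimal pair*, and this element the *value* of $L$. By (2.2) it is both the maximum and the minimum. A feasible program without an optimal pair has a *gap*. Duality holds for a matrix $A$ if no program $(A,b,c)$ has a gap, and it holds for $S$ if it holds for every $A$.

To *merge* columns $j$ and $j'$ is to replace them by their sum, both in $A$ and in $c$. By distributivity, the feasible $x$ of the merged program may be identified with the feasible $x$ of $L$ that have $x_j=x_{j'}$, and $cx$ is unchanged. Every feasible $y$ of $L$ remains feasible.

Rows are merged likewise, in $A$ and in $b$. In general, transposing $A$ and reversing both the order and the multiplication interchanges Problems 1 and 2. We refer to this as symmetry.

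## 3. A Finite Test for Duality

Only $P$ need be finite in this section.

**Theorem 3.1:** *Let $|P|=r$. Every program with a gap can be reduced by merges to a program which has a gap, at most $r^{r^2}+r$ rows, and at most $r^{r^2}+r$ columns. In particular, one can decide from the tables of a finite system whether duality holds for it.*

Proof: Among the programs with a gap obtainable by zero or more merges, take $L$ with $m+n$ least. By symmetry it suffices to bound $n$. Suppose $n>r^{r^2}+r$.

Fix feasible $x^0$ and $y^0$. Call two columns *alike* if $x^0$ agrees on them, and two rows alike if $y^0$ agrees on them. Merging a pair which is alike leaves a feasible program. By minimality, that program has an optimal pair.

*Case 1: $m\le r^2$.* For each infeasible $y\in P^m$, mark one column whose constraint it violates. More than $r$ columns are unmarked, so two unmarked columns are alike. Merge them, and take an optimal pair $(x,y)$ of the result. Then $x$ is feasible for $L$. So is $y$, because it satisfies the constraint of every marked column. Thus $L$ has no gap, a contradiction.

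*Case 2: $m>r^2$.* There is a set $I$ of $r+1$ rows, all alike. For each two-element set $e\subseteq I$, let $(x^e,y^e)$ be an optimal pair for $L$ with the rows $e$ merged. Then

$$y^e \text{ is feasible for } L,\qquad y^eb=cx^e. \tag{3.1}$$

Label column $j$ by $x^0_j$ together with all the $x^e_j$. The number of possible labels is $r^{1+\binom{r+1}{2}}\le r^{r^2}<n$. So there is a pair $f$ of columns on which $x^0$ and every $x^e$ are constant. Let $(x^f,y^f)$ be an optimal pair for $L$ with the columns $f$ merged. Then

$$x^f \text{ is feasible for } L,\qquad cx^f=y^fb. \tag{3.2}$$

Since $|I|=r+1$, the vector $y^f$ is constant on some pair $e\subseteq I$.

Now merge both this $e$ and $f$; the two merges commute. The vector $x^e$ is feasible for the resulting program, being constant on $f$. So is $y^f$, being constant on $e$. By (2.2), $cx^e\le y^fb$. With (3.1) and (3.2) this gives $y^eb\le cx^f$, and (2.2) for $L$ gives the reverse inequality. Hence $(x^f,y^e)$ is an optimal pair for $L$, a contradiction.

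If $S$ is finite, there are finitely many programs of the stated size, and each can be examined. ∎

## 4. Computation in Polynomial Time

Throughout this section $S$ is finite.

**Theorem 4.1:** *For every fixed finite system $S$ there is an algorithm, polynomial in $m+n$, which computes from a program $L$ a set $W\subseteq S$ such that*

*(a) $cx\in W$ for every feasible $x$;*

*(b) $v\le yb$ for every $v\in W$ and every feasible $y$.*

*Consequently, if $L$ has an optimal pair, its value is the greatest element of $W$.*

The degree of the polynomial depends on $S$. The proof needs three lemmas.

Adjoin to the additive semigroup of $S$ a new neutral element $0$, used only for empty sums, and call the result $M$. Put $d=|M|$ and $\omega=d!$. The sequence $s,2s,3s,\dots$ is periodic from its $d$-th term on, with period at most $d$. Therefore

$$ks=k's \quad\text{whenever } k,k'\ge\omega \text{ and } k\equiv k' \pmod\omega. \tag{4.1}$$

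For $s,t\in M$, say that $t$ *absorbs* $s$ if $t+\omega s=t$. Note that $0$ absorbs no element of $S$.

**Lemma 4.2:**

*(a) If $t$ absorbs $s$, so does every $t+t'$.*

*(b) $t$ absorbs $s+s'$ if and only if it absorbs both $s$ and $s'$.*

*(c) If terms are added successively to a sum, and each is not absorbed by the sum preceding it, then at most $d-1$ terms are added.*

Proof: Part (a) and the "if" of (b) are immediate. If $t=t+\omega s+\omega s'$, then $t+\omega s=t$ by (4.1), and similarly for $s'$.

For (c), suppose the sets $t+s+M$ and $t+M$ are equal. Then $t=t+s+s'$ for some $s'$, so $t$ absorbs $s+s'$, and hence $s$. Thus adding an unabsorbed term makes the nonempty set $t+M$ strictly smaller. ∎

Fix a candidate value $v\in S$, and write $a_{0j}=c_j$ and $h_0=v$. Consider the equations

$$\sum_j a_{ij}x_j=h_i\qquad (i=0,1,\dots,m) \tag{4.2}$$

in the variables $x_1,\dots,x_n,h_1,\dots,h_m$. A *box* $D$ is a product of nonempty sets $D_\ell$, one for each variable $\ell$, with $D_{x_j}\subseteq P$ and $D_{h_i}\subseteq\{s\in S:s\le b_i\}$. Let $D^*$ be the largest box. For $u\in D_\ell$, let $D[\ell=u]$ be the box obtained by replacing $D_\ell$ with $\{u\}$.

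Call $D$ *coherent* if, for each $i=0,\dots,m$, there is a list of $N_i$ points of $D$, repetitions allowed, with these properties:

1. Every point of list $i$ satisfies equation $i$, and $N_i\equiv1\pmod\omega$.
2. For every variable $\ell$ and every $u\in D_\ell$, the number of points of list $i$ in which $\ell$ equals $u$ is at least $\omega$, and its residue modulo $\omega$ does not depend on $i$.

**Lemma 4.3:** *If a box contains a coherent box, it contains a largest one. This can be found, or shown not to exist, in time polynomial in $d+m+n$.*

Proof: Let $Z_i(D)$ be the set of solutions of equation $i$ in $D$. Call $D$ *trimmed* if every $Z_i(D)$ projects onto every $D_\ell$. For a point $z$, let $\chi(z)$ be its incidence vector modulo $\omega$, with coordinates indexed by the pairs $(\ell,u)$. Let $H_i(D)$ be the set of all combinations $\sum\lambda_z\chi(z)$, over $z\in Z_i(D)$, with $\sum\lambda_z\equiv1\pmod\omega$.

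Then $D$ is coherent if and only if it is trimmed and the sets $H_i(D)$ have a common point. For necessity, sum $\chi$ over each list. For sufficiency, represent the common point in each $H_i(D)$ with all $\lambda_z\ge\omega$, and list each $z$ exactly $\lambda_z$ times.

Repeatedly deleting values missing from a projection either empties some $D_\ell$ or produces the largest trimmed box inside $D$. The sets $H_i$ increase with the box. So if any box inside $D$ is coherent, this one is.

It remains to do the computations. Read the variables in order, remembering the partial sum on the left of equation $i$. This represents $Z_i(D)$ as the set of source-to-sink paths in a layered graph with at most $d$ vertices per layer, whose edges are labelled by pairs $(\ell,u)$. Discard all vertices and edges lying on no such path. The remaining labels give the projections.

For each vertex $p$, choose a path $\alpha_p$ from the source to $p$ and a path $\beta_p$ from $p$ to the sink. Put $\pi_p=\alpha_p\beta_p$, and put $\pi_e=\alpha_p\,e\,\beta_{p'}$ for an edge $e$ from $p$ to $p'$. Every source-to-sink path $\pi$ satisfies

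$$\chi(\pi)=\sum_{e\text{ an edge of }\pi}\chi(\pi_e)\;-\sum_{p\text{ an interior vertex of }\pi}\chi(\pi_p),$$

and the coefficients on the right sum to $1$. Hence the polynomially many paths $\pi_e,\pi_p$ already generate $H_i(D)$. The existence of a common point is now a system of linear congruences of polynomial size, which can be solved in polynomial time [10]. ∎

Call every box *$0$-good*. Call $D$ *$(k+1)$-good* if it contains a coherent box $D'$, a *witness*, such that $D'[\ell=u]$ is $k$-good for every variable $\ell$ and every $u\in D'_\ell$. A box containing a $k$-good box is itself $k$-good.

**Lemma 4.4:** *For fixed $k$, one can decide in polynomial time whether a box is $k$-good.*

Proof: We use induction. To test $D$ for $(k+1)$-goodness, repeat two operations: replace $D$ by the largest coherent box inside it, and delete a value $u$ from $D_\ell$ if $D[\ell=u]$ is not $k$-good.

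Every witness stays inside the current box. So the answer is no if there is no coherent box left, or if some $D_\ell$ becomes empty. If instead neither operation changes $D$, then $D$ is a witness. There are at most $d(m+n)$ values to delete, so $O(d^2(m+n)^2)$ tests of $k$-goodness suffice. ∎

Proof of Theorem 4.1: Put $K=2d^2$, and let $W$ be the set of $v$ for which $D^*$ is $K$-good. By Lemma 4.4, $W$ is computable in polynomial time.

Let $x$ be feasible and $v=cx$. The box whose only point is $(x,Ax)$ is coherent, with all $N_i=\omega+1$. It is therefore $k$-good for every $k$, and (a) follows.

For (b), let $v\in W$ and let $y$ be feasible. Begin with a witness $D$ to the $K$-goodness of $D^*$. To *fix* a variable $\ell$ at $u\in D_\ell$ will mean to replace $D$ by a witness inside $D[\ell=u]$, one level lower. This can be done $K-1$ times, with any choices of $\ell$ and $u$, and the current box is always coherent.

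We build sets $I\subseteq\{1,\dots,m\}$ and $J\subseteq\{1,\dots,n\}$, initially empty. The variables $h_i$ for $i\in I$ and $x_j$ for $j\in J$ will have been fixed, and we denote their values by the same letters. At each moment put

$$p=\sum_{i\in I}y_ib_i,\qquad q=\sum_{i\in I}y_ih_i,\qquad s_i=\sum_{j\in J}a_{ij}x_j\quad(i=0,\dots,m).$$

*Step 1.* While $p$ fails to absorb $y_ib_i$ for some row $i\notin I$, put $i$ in $I$ and fix $h_i$ at any available value.

*Step 2.* While $q$ fails to absorb $y_iu$ for some row $i\notin I$ and some $u\in D_{h_i}$, put $i$ in $I$ and fix $h_i$ at $u$.

*Step 3.* Take each $i\in I\cup\{0\}$ in turn. While $s_i$ fails to absorb $a_{ij}u$ for some $j\notin J$ and some $u\in D_{x_j}$, put $j$ in $J$ and fix $x_j$ at $u$.

By Lemma 4.2(c), each loop runs at most $d-1$ times. Thus $|I|\le2d-2$, and the number of fixings is at most $(2d+1)(d-1)<K$. At the end $I$ and $J$ are nonempty. Boxes only shrink, and absorption persists by Lemma 4.2(a). So the final box satisfies

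$$p \text{ absorbs } y_ib_i \qquad (1\le i\le m,\ i\notin I), \tag{4.3}$$

$$q \text{ absorbs } y_iu \qquad (1\le i\le m,\ i\notin I,\ u\in D_{h_i}), \tag{4.4}$$

$$s_i \text{ absorbs } a_{ij}u \qquad (i\in I\cup\{0\},\ j\notin J,\ u\in D_{x_j}). \tag{4.5}$$

Take lists showing that this box is coherent, and define $\xi\in S^n$ as follows. For $j\in J$, let $\xi_j=x_j$. For $j\notin J$, let $\xi_j$ be the sum of the $x_j$-coordinates of all points of one list. By (4.1), every list gives the same sum.

The vector $\xi$ need not be feasible. But each $\xi_j$ is a sum of elements of $P$, so $c\le yA$ implies

$$c\xi\le yA\xi. \tag{4.6}$$

We examine $(A\xi)_i=\sum_ja_{ij}\xi_j$ by means of list $i$. Write its points as $(x^t,h^t)$ for $t=1,\dots,N_i$, and put $\tau_t=\sum_{j\notin J}a_{ij}x^t_j$. Then

$$(A\xi)_i=s_i+\tau_1+\dots+\tau_{N_i}.$$

First let $i\in I\cup\{0\}$. Then $s_i+\tau_t=h_i=s_i+\tau_1$ for every $t$. So, in the presence of $s_i$, we may replace the terms $\tau_t$ by $\tau_1$, one at a time. Also $s_i$ absorbs $\tau_1$, by (4.5) and Lemma 4.2(b). Since $N_i\equiv1\pmod\omega$,

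$$(A\xi)_i=s_i+N_i\tau_1=s_i+\tau_1=h_i. \tag{4.7}$$

For $i=0$ this says that $c\xi=v$.

Next let $i$ be a row outside $I$. Now $h_i^t=s_i+\tau_t$, so

$$\sum_t y_ih_i^t=y_i(A\xi)_i+(N_i-1)\,y_is_i .$$

By (4.4), $q$ absorbs $y_ih_i^1$, and hence its summand $y_is_i$. Since $\omega$ divides $N_i-1$, and $h_i^t\le b_i$, we get

$$q+y_i(A\xi)_i=q+\sum_t y_ih^t_i\le q+N_i\,y_ib_i. \tag{4.8}$$

Use (4.6) and (4.7), then (4.8) for each row outside $I$ in succession, then $q\le p$, and finally (4.3):

$$v\;\le\; q+\sum_{i\notin I}y_i(A\xi)_i\;\le\; q+\sum_{i\notin I}N_i\,y_ib_i\;\le\; p+\sum_{i\notin I}N_i\,y_ib_i\;=\;p+\sum_{i\notin I}y_ib_i\;=\;yb .$$

This proves (b). ∎

**Remark:** Suppose $(\omega+1)s=s$ for all $s$, as happens when addition is idempotent or is a group operation. Then $K=1$ suffices. Indeed, if every $\xi_j$ is defined as a sum over a list, then $c\xi=N_0v=v$ and $(A\xi)_i\le N_ib_i=b_i$, so (4.6) gives $v\le yb$. For these systems the algorithm is polynomial even when the tables of $S$ are part of the input.

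**Theorem 4.5:** *Let $S$ be a fixed finite system for which duality holds. Given a program with feasible vectors $x^0$ and $y^0$, one can find an optimal pair in polynomial time.*

Proof: By symmetry it suffices to find an optimal $x$. Let $r=|P|$, and suppose $n>r^2$.

Merging any two columns on which $x^0$ agrees gives a feasible program. That program has an optimal pair, so Theorem 4.1 computes its value. At least one such merge preserves the value. For if $(x^*,y^*)$ is an optimal pair, some two columns have the same label $(x^0_j,x^*_j)$, and both $x^*$ and $y^*$ remain feasible when they are merged.

Find such a merge by trying all pairs, perform it, and repeat. When $n\le r^2$, find an optimal $x$ by trying the at most $r^{r^2}$ vectors. Undoing the merges gives an optimal $x$ for the original program. ∎

## 5. Examples Showing the Limits of the Theorems

**Example 1:** The feasible vectors in Theorem 4.5 must be supplied. Let $S=P=\{0,1,2\}$, with ordinary sums and products truncated at $2$, and let the order be equality. Duality holds by (2.2). Take a matrix of zeros and ones with no zero column, all $b_i=1$, and $c=0$. Then $y=0$ is feasible, while finding a feasible $x$ is the NP-hard exact cover problem [11].

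**Example 2:** Finiteness in Theorem 4.1 cannot be weakened to polynomial-time arithmetic unless $\mathrm{P}=\mathrm{NP}\cap\mathrm{coNP}$. Let $\Lambda$ be a language in $\mathrm{NP}\cap\mathrm{coNP}$. Let $S=P$ consist of symbols $\bot$, *yes* and *no*, symbols $a_w,b_w,c_w$ for each word $w$, and a symbol $u_{w,\pi}$ for each certificate $\pi$ of $w\in\Lambda$ or of $w\notin\Lambda$.

The order is equality, and all sums are $\bot$. For $u=u_{w,\pi}$ put $a_wu=b_w$ and $ua_w=c_w$, and let $ub_w=c_wu$ be the answer certified by $\pi$. All other products are $\bot$. The only triple products other than $\bot$ have the form $ua_wu'$, and they associate. So $S$ is a system, and duality holds by (2.2). The program $(a_w,b_w,c_w)$ is feasible, and its value says whether $w\in\Lambda$.

The last two examples share a construction. For a finite set $Z$, let $Z^+$ be the semigroup of nonempty formal sums of elements of $Z$, with multiplicities truncated at $2$. Take finite nonempty sets $E$ and $X$, a map $\mu:X\to\{0,1\}$, and a family $\mathcal R$ of subsets of $F=(E\times X)^+$. Write $ex$ for $(e,x)$. Extend $\mu$ to $X^+$ and to $F$ by taking its least value on the elements of $X$ which occur. Let

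$$Q=F\cup\{\beta_R:R\in\mathcal R\}\cup\{\top_0,\top_1\},\qquad \mu(\beta_R)=1,\qquad\mu(\top_\varepsilon)=\varepsilon .$$

For $s,t\in Q$ not both in $F$, put $s+t=\top_{\min(\mu(s),\mu(t))}$. Put $s\le t$ if $s=t$, or if $t=\beta_R$ and $s\in R$, or if $t=\top_\varepsilon$ and $\mu(s)\le\varepsilon$. This makes $Q$ a commutative semigroup with a partial order for which $\mu$ is monotone. If $s<t$ then $t\notin F$, so $t+u=\top_{\min(\mu(t),\mu(u))}\ge s+u$ for all $u\in Q$.

Let $V=\{0<1\}$, with minimum as its addition. Let $S$ be the disjoint union of the additive semigroups

$$X^+,\quad E^+,\quad Q,\quad V,\quad\{\eta\},\quad\{\gamma\},\quad\{\bot\}.$$

Elements of different parts have sum $\bot$. The only strict inequalities are those of $Q$ and $V$. For $a\in E^+$, $x\in X^+$ and $s\in Q$, define $ax\in F$ by expanding, and put

$$\eta a=\gamma,\qquad \eta s=\mu(s)\in V,\qquad \gamma x=\mu(x)\in V.$$

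All other products are $\bot$. Finally, let $P=X\cup\{\eta\}$.

A triple product, however bracketed, is $\bot$ unless it is $\eta ax$, and then both bracketings give $\mu(x)$. Multiplication by a fixed element on either side is additive on each part. It also sends different parts into different parts or to $\bot$. Distributivity follows. Condition (2.1) follows from the preceding paragraphs, so $S$ is a finite system.

**Lemma 5.1:** *A feasible program over this system has a gap if and only if all $a_{ij}$ lie in $E^+$, all $c_j$ equal $\gamma$, each $b_i$ is $\top_1$ or some $\beta_R$, and no feasible $x$ has $\mu(x_j)=1$ for all $j$.*

Proof: Let $x,y$ be feasible. If $yAx=\bot$, then $cx=yb=\bot$ by (2.2). Otherwise no term $y_ia_{ij}x_j$ is $\bot$, which forces $a_{ij}\in E^+$, $b_i\in Q$ and $c_j=\gamma$. So only programs of this form can have a gap.

For such a program the only feasible $y$ is $(\eta,\dots,\eta)$, and every feasible $x$ lies in $X^n$. Moreover

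$$cx=\min_j\mu(x_j),\qquad yb=\min_i\mu(b_i).$$

Thus there is a gap exactly when all $\mu(b_i)=1$ and every feasible $x$ has $cx=0$. In that case no $b_i$ lies in $F$, for this would give $(Ax)_i=b_i$ and $cx=\mu(b_i)=1$. ∎

**Example 3:** Let $k\ge2$, $E=\{e_1,\dots,e_k\}$ and $X=\{u_1,\dots,u_k,w_1,\dots,w_k\}$, with $\mu(u_j)=0$ and $\mu(w_j)=1$. For each map $\pi$ of $\{1,\dots,k\}$ into itself, let $R_\pi$ consist of $\sum_je_ju_j$ and all sums $\sum_je_jw_{\rho(j)}$ with $\rho\ne\pi$. Let $\mathcal R$ be the family of all the $R_\pi$.

**Theorem 5.2:** *In Example 3, $|P|=2k+1$ and duality fails, but every program with a gap has at least $k^k$ rows.*

Proof: For each $\pi$ take one row $(e_1,\dots,e_k)$ with right side $\beta_{R_\pi}$, and take all $c_j=\gamma$. The only feasible $x$ is $(u_1,\dots,u_k)$, so there is a gap.

Conversely, suppose a program has a gap, and apply Lemma 5.1. Some $b_i$ has the form $\beta_R$, since otherwise $(w_1,\dots,w_1)$ would be feasible. A feasible $x$ has an entry with $\mu=0$, so every such row satisfies $\sum_ja_{ij}x_j=\sum_{l=1}^ke_lu_l$. Each $a_{ij}$ is a nonempty sum, and each $u_l$ occurs exactly once on the right. Hence $n=k$ and, after reordering the columns, $x_j=u_j$ and every such row is $(e_1,\dots,e_k)$.

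If some $\beta_{R_\pi}$ were missing from $b$, then $x_j=w_{\pi(j)}$ would be feasible, contrary to Lemma 5.1. ∎

**Example 4:** Let $E=\{e_0,e_+,e_-,e_*\}$ and $X=\{u,w_0,w_1\}$, with $\mu(u)=0$ and $\mu(w_0)=\mu(w_1)=1$. Let $\mathcal R=\{R_0,R_1\}$, where $R_\varepsilon$ consists of the sums which have $\mu=0$ or contain one of the terms $e_+w_1$, $e_-w_0$, $e_*w_\varepsilon$.

**Theorem 5.3:** *In Example 4, deciding whether duality holds for a given matrix is $\Pi_2^p$-complete.*

Proof: The condition says that for all $b,c$ and all feasible $x,y$ there exists an optimal pair. So it lies in $\Pi_2^p$.

For hardness we use the $\Pi_2^p$-complete problem [17] of deciding sentences $\forall z_1\cdots z_k\,\exists z_{k+1}\cdots z_n\,\varphi$, with $\varphi$ in conjunctive normal form. We may assume that no clause contains a variable twice. Give $A$ one column for each variable. For each clause take a row with $e_+$ at its positive literals, $e_-$ at its negative literals, and $e_0$ elsewhere. For each $j\le k$ take a row with $e_*$ in column $j$ and $e_0$ elsewhere.

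By Lemma 5.1 we need only consider $c_j=\gamma$ and $b_i\in\{\beta_{R_0},\beta_{R_1},\top_1\}$. All these programs are feasible, with $x=(u,\dots,u)$.

Regard $x\in\{w_0,w_1\}^n$ as a truth assignment. A clause row with right side $\beta_{R_0}$ or $\beta_{R_1}$ requires its clause to be true. The row for $j\le k$ with right side $\beta_{R_\varepsilon}$ requires $z_j=\varepsilon$. A row with right side $\top_1$ requires nothing. So by Lemma 5.1, duality holds for $A$ exactly when the sentence is true. ∎

Over the integers, the matrices of Problem B are the totally unimodular ones [9], which can be recognized in polynomial time [15]. Theorem 5.3 excludes such an answer for finite systems in general unless $\mathrm P=\mathrm{NP}$.

The proof also shows that duality for $S$ cannot be weakened to duality for $A$ in Theorem 4.5, unless $\mathrm P=\mathrm{NP}$. Take $k=0$, a satisfiable $\varphi$, all $b_i=\beta_{R_0}$ and all $c_j=\gamma$. Duality holds for $A$ and feasible vectors are at hand, but an optimal $x$ is a satisfying assignment.
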